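\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\avg}{\frac{1}{n}\sum_{i=1}^{n}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\FedFW}{\textsc{FedFW}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for the Federated Frank-Wolfe Algorithm}
\author{Claude}
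\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Federated Frank-Wolfe algorithm (\FedFW) of Dadras, Banerjee, Prakhya and Yurtsever trains a constrained model across many clients without projections. Its server model has objective error $\bigO(t^{-1/2})$ for smooth convex losses, and reaches a Frank-Wolfe gap of $\bigO(T^{-1/3})$ within $T$ rounds for smooth non-convex losses. The known proofs first establish how fast the clients reach consensus, by Lagrange duality in one case and through an auxiliary gap function in the other. We show that this stage is unnecessary. Both theorems follow from the ordinary Frank-Wolfe inequality, averaged over the clients, and one completed square. The algorithm, parameters and rates are unchanged, and the constants no longer involve a dual solution. The same two steps give the guarantees for stochastic gradients and for partial participation.
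\end{abstract}

\section{Introduction}

We give a short, self-contained proof of the convergence theorems of Dadras et al.~\cite{dadras} for \FedFW, a Frank-Wolfe (FW) method for Federated Learning (FL). The problem is
\begin{equation}\label{eq:problem}
\min_{\x\in\dom}~F(\x):=\avg f_i(\x),
\end{equation}
where $\dom\subseteq\mathbb{R}^p$ is a compact convex set of diameter $D$. The loss $f_i$ of client $i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz. We write $\x^*$ for a minimizer, $F^*:=F(\x^*)$, and $G:=\max_i\max_{\x\in\dom}\norm{\nabla f_i(\x)}$. By compactness $G$ is finite, so each $f_i$ is $G$-Lipschitz on $\dom$.

In \FedFW, each client keeps its own model, and a quadratic penalty pulls it toward the mean of all the models. The difficulty is that the clients make progress at their own models, whereas the theorems concern the mean. The analysis in~\cite{dadras} connects the two by proving a rate for the distance between them.

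No such rate is needed. Moving a distance $r$ from a local model to the mean changes a $K$-Lipschitz function by at most $Kr$, and for every $\mu>0$,
\begin{equation}\label{eq:square}
Kr\le\frac{\mu}{2}r^2+\frac{K^2}{2\mu}.
\end{equation}
The first term on the right is the penalty, which the FW analysis already accounts for. The second does not depend on $r$. We apply this to the losses in the convex case, and to the functions $\x\mapsto\ip{\nabla f_i(\x)}{\x-\uu}$ in the non-convex case.

Section~\ref{sec:related} reviews earlier work and the origin of each ingredient. Section~\ref{sec:fedfw} recalls the algorithm, states the main guarantees (Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}), and compares the proofs. Section~\ref{sec:variants} treats the variants, and Section~\ref{sec:conclusions} discusses limitations. Complete proofs are in the appendices. The proof of Theorem~\ref{thm:convex} consists of Lemmas~\ref{lem:mean} and~\ref{lem:round} and Appendix~\ref{app:thm1}.

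\section{Related Work}\label{sec:related}

\paragraph{Federated Learning.}
Averaging locally trained models goes back at least to \textsc{FedAvg}~\cite{mcmahan}. A quadratic term tying each client to a global model appears in \textsc{FedProx}~\cite{li}, in the mixture objective of Hanzely and Richt\'arik~\cite{hanzely}, and in \textsc{pFedMe}~\cite{dinh}, where it defines a Moreau envelope of each loss. We view the penalty of \FedFW{} in the same way, one client at a time.

\paragraph{Frank-Wolfe Algorithm.}
The method is due to Frank and Wolfe~\cite{fw}. We use the standard one-step estimate behind its convex~\cite{jaggi}, non-convex~\cite{lacoste} and block-coordinate~\cite{block} analyses. Yurtsever et al.~\cite{yurtsever} run FW on a composite objective whose non-smooth term is smoothed with a vanishing parameter. When that term is Lipschitz, they return to the original objective by an envelope inequality (their Theorem~3.2). When it is the indicator of a constraint, they use a dual solution (their Theorem~3.3). Locatello et al.~\cite{locatello} extend both results to stochastic gradients, using the estimator of Mokhtari et al.~\cite{mokhtari}. For non-convex objectives, related penalty methods are analyzed through a smoothed FW gap in~\cite{woodstock,frames,harsell}. The rates for the original problem in~\cite{frames,harsell} are then obtained through feasibility and gap-transfer estimates.

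Two works are closest to ours. The first is~\cite{dadras}, which treats consensus as an indicator constraint and follows the duality route of~\cite{yurtsever}. We know of no other proof of its theorems. Our recursion~\eqref{eq:recursion} is the one in~\cite{yurtsever,dadras}, with a more direct derivation. The second is Thekumparampil et al.~\cite[Lemmas~1(c) and~2]{moles}. They use the classical bound between a Lipschitz function and its Moreau envelope, which is~\eqref{eq:square}, to pass between two quadratically coupled copies of a variable in non-smooth convex optimization. Our contribution is the observation that this bound, applied to functions held by the clients, replaces the whole consensus analysis of \FedFW, with or without convexity.

\section{Federated Frank-Wolfe Algorithm}\label{sec:fedfw}

Let $\eta_t\in(0,1]$ be step-sizes and $\lambda_t>0$ penalty parameters. In round $t\ge1$, the server holds the mean $\xb^t:=\avg\x_i^t$, and client $i$ computes
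\begin{equation}\label{eq:algorithm}
\g_i^t=\frac1n\nabla f_i(\x_i^t)+\lambda_t(\x_i^t-\xb^t),\qquad
\s_i^t\in\operatorname*{argmin}_{\x\in\dom}\ip{\g_i^t}{\x},\qquad
\x_i^{t+1}=(1-\eta_t)\x_i^t+\eta_t\s_i^t.
\end{equation}
The clients send the points $\s_i^t$, from which the server updates the mean. The starting points $\x_i^1\in\dom$ are arbitrary.\footnote{Starting points outside $\dom$ are also covered. Take $D$, $G$, the Lipschitz bounds, and the normalization in Appendix~\ref{app:thm2} over the convex hull of $\dom$ and the starting points. The proofs of the theorems are then unchanged.}

Put $\mu_t:=n\lambda_t$ for $t\ge1$, and $\mu_0:=\mu_1$. We track the average local loss, the variance of the local models, and their penalized sum:
\begin{equation}\label{eq:potential}
A_t:=\avg f_i(\x_i^t),\qquad
V_t:=\avg\norm{\x_i^t-\xb^t}^2,\qquad
P_t:=A_t+\frac{\mu_{t-1}}{2}V_t.
\end{equation}

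\subsection{Convergence Guarantees}

The theorems are numbered as in~\cite{dadras}. The first concerns convex losses.

\begin{theorem}\label{thm:convex}
Let each $f_i$ be convex and $L$-smooth, and let $\lambda_0>0$. Run \FedFW{} with $\eta_t=\frac{2}{t+1}$ and $\lambda_t=\lambda_0\sqrt{t+1}$. For every $t\ge2$,
\begin{equation}
F(\xb^t)-F^*\le\frac{2LD^2}{t}+\Big(2n\lambda_0D^2+\frac{G^2}{2n\lambda_0}\Big)\frac{1}{\sqrt t}.
\end{equation}
\end{theorem}

\begin{remark}
If $G,D>0$, the choice $\lambda_0=G/(2nD)$ gives the bound $2LD^2/t+2GD/\sqrt t$ for any number of clients. The exponent $1/2$ cannot be improved for any $\lambda_0$; see Appendix~\ref{app:sharp}.
\end{remark}

Without convexity, stationarity is measured by the FW gap, $\gap(\x):=\max_{\uu\in\dom}\ip{\nabla F(\x)}{\x-\uu}$.

\begin{theorem}\label{thm:nonconvex}
Let each $f_i$ be $L$-smooth, and let $\lambda_0>0$. Run \FedFW{} for $T$ rounds with $\eta_t=T^{-2/3}$ and $\lambda_t=\lambda_0T^{1/3}$. Then
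\begin{equation}
\min_{1\le t\le T}\gap(\xb^t)\le\Big(2GD+\frac{3n\lambda_0D^2}{2}+\frac{(G+LD)^2}{2n\lambda_0}\Big)\frac{1}{T^{1/3}}+\frac{LD^2}{2T^{2/3}}.
\end{equation}
\end{theorem}

\begin{remark}
The proof in~\cite{dadras} starts all clients from the same point. Ours does not need this.
\end{remark}

\subsection{Comparison with the Original Analysis}

The table shows what becomes of each step in~\cite{dadras}. Lemma~\ref{lem:mean} is inequality~\eqref{eq:square} averaged over the clients.

\begin{center}
\small
\begin{tabular}{@{}p{0.12\textwidth}p{0.49\textwidth}p{0.31\textwidth}@{}}
\toprule
Case & Steps in~\cite{dadras} & This paper\\
\midrule
Both & Matrix reformulation; smoothness lemma for the surrogate; projection inequalities; FW step & FW step of one client, averaged (Lemma~\ref{lem:round})\\
\addlinespace
Both & Summation over the rounds & Kept\\
\addlinespace
Convex & Dual solution; saddle-point inequality; consensus rate from a quadratic inequality; transfer to $\xb^t$ & One use of Lemma~\ref{lem:mean}\\
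\addlinespace
Non-convex & Surrogate gap; consensus rate at its best iterate; comparison of the two gaps & One use of Lemma~\ref{lem:mean}\\
\bottomrule
\end{tabular}
\end{center}

The consensus rate of the convex case is not lost. It becomes a corollary of the proof (Remark~\ref{rem:consensus}). Since duality is not used, the argument also extends to a convex $F$ whose summands $f_i$ are not convex (Remark~\ref{rem:sum}).

\section{Design Variants of \FedFW}\label{sec:variants}

Dadras et al.\ prove rates for two variants. Both follow from the same two lemmas.

\subsection{\FedFW{} with stochastic gradients}

Suppose that $f_i(\x)=\E_{\omega_i}[f_i(\x,\omega_i)]$ and that client $i$ draws a fresh sample $\omega_i^t$ in each round. \textsc{FedFW-sto} replaces $\frac1n\nabla f_i(\x_i^t)$ in~\eqref{eq:algorithm} by
\begin{equation}\label{eq:estimator}
\bd_i^{t+1}=(1-\rho_t)\bd_i^t+\frac{\rho_t}{n}\nabla f_i(\x_i^t,\omega_i^t),\qquad\bd_i^1=\mathbf{0}.
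\end{equation}

\begin{assumption}\label{as:noise}
Conditionally on the earlier rounds, the noise $\nabla f_i(\x_i^t,\omega_i^t)-\nabla f_i(\x_i^t)$ has mean zero and expected squared norm at most $\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm:stochastic}
Let each $f_i$ be convex and $L$-smooth, let Assumption~\ref{as:noise} hold, and let $\lambda_0>0$. Run \textsc{FedFW-sto} with $\eta_t=\frac{9}{t+8}$, $\lambda_t=\lambda_0\sqrt{t+8}$ and $\rho_t=4(t+7)^{-2/3}$. For every $t\ge2$,
\begin{equation}
\E[F(\xb^t)]-F^*\le\frac{6D\sqrt{\sigma^2+2L^2D^2}}{(t+6)^{1/3}}+\Big(9n\lambda_0D^2+\frac{G^2}{2n\lambda_0}\Big)\frac{1}{\sqrt{t+7}}+\frac{9LD^2}{t+7}.
\end{equation}
\end{theorem}

\begin{remark}
In~\cite{dadras}, this $\bigO(t^{-1/3})$ rate is deduced from \cite[Theorem~2]{locatello}, which relies on strong duality. Appendix~\ref{app:stochastic} proves it in full. The variance estimate there follows the argument of~\cite{mokhtari}.
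\end{remark}

\subsection{\FedFW{} with partial client participation}

Suppose that, conditionally on the earlier rounds, each client performs~\eqref{eq:algorithm} with probability $q\in(0,1]$ and otherwise keeps its model. The server model is still the mean of all $n$ local models. For convex losses, set $\tau_t:=q(t-1)+2$, $\eta_t=2/\tau_t$ and $\lambda_t=\lambda_0\sqrt{\tau_t}$. Then
\begin{equation}\label{eq:partial-convex}
\E[F(\xb^t)]-F^*\le\bigO\big((qt)^{-1/2}\big).
\end{equation}
For non-convex losses, set $\eta_t=(qT+1)^{-2/3}$ and $\lambda_t=\lambda_0(qT+1)^{1/3}$. Then
\begin{equation}\label{eq:partial-nonconvex}
\min_{1\le t\le T}\E[\gap(\xb^t)]\le\bigO\big((qT)^{-1/3}\big).
\end{equation}
These are the rates of \cite[Section~4.2]{dadras}. We derive them in Appendices~\ref{app:partial-convex} and~\ref{app:partial-nonconvex}.

\section{Conclusions}\label{sec:conclusions}

The convergence rates of \FedFW{} can be proved without estimating how far the clients are from consensus. The penalty pays for the passage from the local models to their mean, up to an error of order $1/\lambda_t$.

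The argument has limits. It certifies an approximate solution because all clients share the set $\dom$, so that their mean is feasible. With split constraints or general affine constraints, a feasibility estimate is still needed. Our constants depend on different quantities from those in~\cite{dadras}, and we do not claim that they are smaller on every instance. Like~\cite{dadras}, we give no guarantee for the augmented Lagrangian variant \textsc{FedFW+}.

\appendix

\section{Sharpness of the Convex Rate}\label{app:sharp}

This example is not used in the proofs. It shows that the error of order $1/\mu_t$ introduced by~\eqref{eq:square} does occur. Take $n=2$, $\dom=[0,1]$, $f_1(x)=2x$ and $f_2(x)=-x$, with the parameters of Theorem~\ref{thm:convex}. Then $F(x)=x/2$ and $F^*=0$.

Suppose that $\bar x^t<1/\mu_t$ for all large $t$. Since $x_2^t-\bar x^t=\bar x^t-x_1^t\le\bar x^t$, we get $2g_2^t\le-1+\mu_t\bar x^t<0$, so $s_2^t=1$. Hence $\bar x^{t+1}\ge(1-\eta_t)\bar x^t+\eta_t/2>\bar x^t$ for all large $t$. This is impossible for a non-negative sequence tending to zero. Therefore $F(\bar x^t)-F^*\ge1/(4\lambda_0\sqrt{t+1})$ for infinitely many $t$.

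\section{Convergence Analysis in the Convex Case}

We begin with two lemmas, neither of which assumes convex losses. Recall $A_t$, $V_t$ and $P_t$ from~\eqref{eq:potential}.

\begin{lemma}[Passing to the mean]\label{lem:mean}
If $h_1,\dots,h_n$ are $K$-Lipschitz on $\dom$ and $\mu>0$, then
\[
\avg h_i(\xb^t)\le\avg h_i(\x_i^t)+\frac{\mu}{2}V_t+\frac{K^2}{2\mu}.
\]
\end{lemma}

\begin{proof}
Average the inequalities $h_i(\xb^t)-h_i(\x_i^t)\le K\norm{\x_i^t-\xb^t}\le\frac{\mu}{2}\norm{\x_i^t-\xb^t}^2+\frac{K^2}{2\mu}$.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Let $c_t:=\frac12(L+\mu_t)D^2$. For every $\uu\in\dom$,
\[
P_{t+1}\le A_t+(1-2\eta_t)\frac{\mu_t}{2}V_t-\frac{\eta_t}{n}\sum_{i=1}^n\ip{\nabla f_i(\x_i^t)}{\x_i^t-\uu}+\eta_t^2c_t.
\]
\end{lemma}

\begin{proof}
The function $\phi_i(\x):=f_i(\x)+\frac{\mu_t}{2}\norm{\x-\xb^t}^2$ is $(L+\mu_t)$-smooth, and $\nabla\phi_i(\x_i^t)=n\g_i^t$. Thus client $i$ takes an ordinary FW step on $\phi_i$. The quadratic upper bound for smooth functions, together with $\norm{\s_i^t-\x_i^t}\le D$ and $\ip{\g_i^t}{\s_i^t}\le\ip{\g_i^t}{\uu}$, gives
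\begin{equation}\label{eq:client}
\phi_i(\x_i^{t+1})\le\phi_i(\x_i^t)-\eta_t\ip{\nabla f_i(\x_i^t)+\mu_t(\x_i^t-\xb^t)}{\x_i^t-\uu}+\eta_t^2c_t.
\end{equation}
Average over $i$. The left side is at least $P_{t+1}$, because the mean $\xb^{t+1}$ minimizes the average squared distance to the points $\x_i^{t+1}$. On the right, $\avg\phi_i(\x_i^t)=A_t+\frac{\mu_t}{2}V_t$. Also $\avg\ip{\x_i^t-\xb^t}{\x_i^t-\uu}=V_t$, because the vectors $\x_i^t-\xb^t$ sum to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:thm1}

Take $\uu=\x^*$ in Lemma~\ref{lem:round}. By convexity, $\avg\ip{\nabla f_i(\x_i^t)}{\x_i^t-\x^*}\ge A_t-F^*$. Since $(t-1)/\sqrt{t+1}\le\sqrt t$, the parameters satisfy
\begin{equation}\label{eq:schedule}
(1-\eta_t)\mu_t\le\mu_{t-1}.
\end{equation}
Hence $(1-2\eta_t)\mu_t\le(1-\eta_t)^2\mu_t\le(1-\eta_t)\mu_{t-1}$, and the lemma yields
\begin{equation}\label{eq:recursion}
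P_{t+1}-F^*\le(1-\eta_t)(P_t-F^*)+\eta_t^2c_t.
\end{equation}
Multiplying by $t(t+1)$ gives $t(t+1)(P_{t+1}-F^*)\le(t-1)t(P_t-F^*)+4c_t$. This telescopes, and $c_t$ is non-decreasing, so $P_{t+1}-F^*\le4c_t/(t+1)$. By Lemma~\ref{lem:mean} with $h_i=f_i$ and $\mu=\mu_t$,
\[
F(\xb^{t+1})-F^*\le P_{t+1}-F^*+\frac{G^2}{2\mu_t}\le\frac{2(L+\mu_t)D^2}{t+1}+\frac{G^2}{2\mu_t}.
\]
As $\mu_t=n\lambda_0\sqrt{t+1}$, this is the stated bound at time $t+1$. \qed

\begin{remark}\label{rem:consensus}
Using $\mu=\mu_t/2$ in the last step gives $F^*\le F(\xb^{t+1})\le P_{t+1}-\frac{\mu_t}{4}V_{t+1}+G^2/\mu_t$. Hence $V_t=\bigO(1/t)$, which is the consensus rate obtained by duality in~\cite{dadras}.
\end{remark}

\subsection{Extension of Theorem~\ref{thm:convex} to Partial Participation}\label{app:partial-convex}

A participating client satisfies~\eqref{eq:client}, and any other client satisfies $\phi_i(\x_i^{t+1})=\phi_i(\x_i^t)$. So for any $\uu$ determined by the earlier rounds, Lemma~\ref{lem:round} bounds the conditional expectation of $P_{t+1}$, with $q\eta_t$ in place of $\eta_t$ in the two linear terms and with last term $q\eta_t^2c_t$.

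We have $1-q\eta_t=\tau_{t-2}/\tau_t$ and $\tau_{t-2}/\sqrt{\tau_t}\le\sqrt{\tau_{t-1}}$, so~\eqref{eq:schedule} holds for $q\eta_t$. With $b_t:=\E[P_t]-F^*$, the derivation of~\eqref{eq:recursion} now gives $b_{t+1}\le(1-q\eta_t)b_t+q\eta_t^2c_t$. Multiplying by $\tau_t\tau_{t-1}$ and telescoping,
\[
\tau_t\tau_{t-1}b_{t+1}\le\tau_{t-1}\tau_{t-2}b_t+4qc_t\le\dots\le\tau_0\tau_{-1}b_1+4qtc_t.
\]
Here $0\le\tau_{-1}\le2$ and $\tau_{t-1}\ge\max\{\tau_0,qt\}$. By Lemma~\ref{lem:mean},
\[
\E[F(\xb^{t+1})]-F^*\le\frac{2|b_1|+4c_t}{\tau_t}+\frac{G^2}{2\mu_t}=\bigO(\tau_t^{-1/2}).
\]
Since $\tau_t\ge q(t+1)$, this proves~\eqref{eq:partial-convex}. \qed

\section{Convergence Analysis in the Non-Convex Case}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}\label{app:thm2}

The quantities $\eta_t,\mu_t,c_t$ are now constants $\eta,\mu,c$. Let $\uu$ attain the maximum in $\gap(\xb^t)$, and put $h_i(\x):=\ip{\nabla f_i(\x)}{\x-\uu}$. Then $\avg h_i(\xb^t)=\gap(\xb^t)$. Each $h_i$ is $(G+LD)$-Lipschitz on $\dom$, because
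\[
h_i(\x)-h_i(\y)=\ip{\nabla f_i(\y)}{\x-\y}+\ip{\nabla f_i(\x)-\nabla f_i(\y)}{\x-\uu}.
\]
Add $\eta$ times the inequality of Lemma~\ref{lem:mean} to that of Lemma~\ref{lem:round}. The terms $h_i(\x_i^t)$ cancel, leaving
\begin{equation}\label{eq:gap-step}
\eta\big(\gap(\xb^t)-\varepsilon\big)\le P_t-P_{t+1}-\frac{\eta\mu}{2}V_t,
\qquad\text{where}\quad\varepsilon:=\frac{(G+LD)^2}{2\mu}+\eta c.
\end{equation}

It remains to sum over the rounds. Adding constants to the losses, we may assume $\min_\dom f_i=0$, so that $0\le A_t\le GD$ and $P_t\ge0$. If the clients start from a common point, then $P_1\le GD$, and summing~\eqref{eq:gap-step} already gives the rate. To allow arbitrary starting points, we give round $t$ the weight $t$. Since $\sum_{t=1}^Tt(P_t-P_{t+1})\le\sum_{t=1}^TP_t$,
\[
\eta\sum_{t=1}^Tt\big(\gap(\xb^t)-\varepsilon\big)\le\sum_{t=1}^T\Big(A_t+(1-\eta t)\frac{\mu}{2}V_t\Big)\le TGD+\frac{\mu D^2}{2\eta}.
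\]
The last step uses $V_t\le D^2$ and the fact that $1-\eta t$ is positive for at most $1/\eta$ values of $t$. Dividing by $\eta\sum_{t=1}^Tt\ge\eta T^2/2$, we obtain
\begin{equation}\label{eq:gap-final}
\min_{1\le t\le T}\gap(\xb^t)\le\varepsilon+\frac{2GD}{\eta T}+\frac{\mu D^2}{(\eta T)^2}.
\end{equation}
Substituting $\eta=T^{-2/3}$ and $\mu=n\lambda_0T^{1/3}$ gives the theorem. \qed

\begin{remark}\label{rem:sum}
The $\bigO(t^{-1/2})$ rate of Theorem~\ref{thm:convex} persists, with the parameters of that theorem, if only $F$ is convex. Apply Lemma~\ref{lem:mean} with $\mu=\mu_t/2$ and $K=2G+LD$ to $h_i(\x)=\ip{\nabla f_i(\x)}{\x-\x^*}-f_i(\x)$. Convexity of $F$ gives $\avg h_i(\xb^t)\ge-F^*$, and so
\[
\avg\ip{\nabla f_i(\x_i^t)}{\x_i^t-\x^*}\ge A_t-F^*-\frac{\mu_t}{4}V_t-\frac{K^2}{\mu_t}.
\]
Insert this in Lemma~\ref{lem:round} and use $(1-\frac32\eta_t)\mu_t\le(1-\eta_t)(1-\frac12\eta_t)\mu_t\le(1-\eta_t)\mu_{t-1}$. We recover~\eqref{eq:recursion} with $c_t+K^2/(\eta_t\mu_t)$ in place of $c_t$. This sequence is non-decreasing and $\bigO(\sqrt t)$, so the rest of Appendix~\ref{app:thm1} applies.
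\end{remark}

\subsection{Extension of Theorem~\ref{thm:nonconvex} to Partial Participation}\label{app:partial-nonconvex}

Use the form of Lemma~\ref{lem:round} from Appendix~\ref{app:partial-convex}. Then~\eqref{eq:gap-step} holds in expectation, with the same $\varepsilon$ and with $q\eta$ in place of the other occurrences of $\eta$. The summation leading to~\eqref{eq:gap-final} gives
\[
\min_{1\le t\le T}\E[\gap(\xb^t)]\le\varepsilon+\frac{2GD}{q\eta T}+\frac{\mu D^2}{(q\eta T)^2}.
\]
If $qT\ge1$, then $q\eta T\ge\frac12(qT+1)^{1/3}$, and each term is $\bigO((qT)^{-1/3})$. If $qT<1$, then~\eqref{eq:partial-nonconvex} follows from $\gap(\xb^t)\le GD$. \qed

\section{Convergence Analysis in the Stochastic Case}\label{app:stochastic}

We use one standard type of scalar induction twice, first for the gradient error and then for the objective.

\begin{lemma}\label{lem:scalar}
Let $\gamma_t\in(0,1]$ and $\delta_t\ge0$ satisfy $\gamma_1=1$ and $\delta_{t-1}\le(1+\gamma_t/2)\delta_t$ for $t\ge2$. If real numbers $b_t$ satisfy $b_t\le(1-\gamma_t)b_{t-1}+\gamma_t\delta_t$ for all $t\ge1$, then $b_t\le2\delta_t$ for all $t\ge1$.
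\end{lemma}

\begin{proof}
We have $b_1\le\delta_1$. By induction, $b_t\le2(1-\gamma_t)(1+\gamma_t/2)\delta_t+\gamma_t\delta_t=(2-\gamma_t^2)\delta_t$.
\end{proof}

In both applications $\gamma_t$ is $\rho_t$ or $\eta_t$, so $\gamma_1=1$ and $\gamma_t\ge\frac{4}{t+7}\ge\frac{2}{t+6}$. In both, $\delta_t$ is a non-negative combination of terms $(t+7)^{-a}$ and $(t+8)^{-a}$ with $0\le a\le1$, so $\delta_{t-1}\le(1+\frac{1}{t+6})\delta_t$. The conditions on $\gamma_t$ and $\delta_t$ therefore hold.

\subsection{Proof of Theorem~\ref{thm:stochastic}}

Let $\e_i^t:=n\bd_i^{t+1}-\nabla f_i(\x_i^t)$ and $Q:=\sigma^2+2L^2D^2$. Since $\rho_1=1$, we have $\E\norm{\e_i^1}^2\le Q$. For $t\ge2$, the update~\eqref{eq:estimator} reads
\[
\e_i^t=(1-\rho_t)(\e_i^{t-1}+\boldsymbol{\Delta})+\rho_t\boldsymbol{\xi},
\]
where $\boldsymbol{\xi}$ is the noise in Assumption~\ref{as:noise} and $\boldsymbol{\Delta}:=\nabla f_i(\x_i^{t-1})-\nabla f_i(\x_i^t)$. Because $\eta_{t-1}^2=\frac{81}{64}\rho_t^3$, we have $\norm{\boldsymbol{\Delta}}^2\le L^2D^2\eta_{t-1}^2\le2L^2D^2\rho_t^3$. Convexity of the squared norm gives
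\[
\norm{(1-\rho_t)(\e_i^{t-1}+\boldsymbol{\Delta})}^2\le(1-\rho_t)\norm{\e_i^{t-1}}^2+\norm{\boldsymbol{\Delta}}^2/\rho_t.
\]
The earlier rounds determine $\e_i^{t-1}$ and $\boldsymbol{\Delta}$, so the cross term with $\boldsymbol{\xi}$ has mean zero. Hence
\[
\E\norm{\e_i^t}^2\le(1-\rho_t)\E\norm{\e_i^{t-1}}^2+Q\rho_t^2.
\]
Lemma~\ref{lem:scalar} with $\gamma_t=\rho_t$ and $\delta_t=Q\rho_t$ gives $\E\norm{\e_i^t}^2\le2Q\rho_t$, and thus $\E\norm{\e_i^t}\le\sqrt{2Q\rho_t}$.

In the proof of Lemma~\ref{lem:round} we now have $n\g_i^t=\nabla\phi_i(\x_i^t)+\e_i^t$. The choice of $\s_i^t$ gives $\ip{\nabla\phi_i(\x_i^t)}{\s_i^t-\uu}\le D\norm{\e_i^t}$, so~\eqref{eq:client} holds with the extra term $\eta_tD\norm{\e_i^t}$. Condition~\eqref{eq:schedule} holds because $(t-1)/\sqrt{t+8}\le\sqrt{t+7}$. Therefore~\eqref{eq:recursion} becomes
\[
\E[P_{t+1}]-F^*\le(1-\eta_t)\big(\E[P_t]-F^*\big)+\eta_t\delta_t,
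\qquad\text{where now}\quad\delta_t:=\eta_tc_t+D\sqrt{2Q\rho_t}.
\]
Lemma~\ref{lem:scalar} with $\gamma_t=\eta_t$ gives $\E[P_{t+1}]-F^*\le2\delta_t$. By Lemma~\ref{lem:mean} with $h_i=f_i$ and $\mu=\mu_t$,
\[
\E[F(\xb^{t+1})]-F^*\le\frac{9(L+\mu_t)D^2}{t+8}+\frac{4D\sqrt{2Q}}{(t+7)^{1/3}}+\frac{G^2}{2\mu_t}.
\]
Since $\mu_t=n\lambda_0\sqrt{t+8}$ and $4\sqrt2<6$, this gives the stated bound at time $t+1$. \qed

\end{document}
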